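# Beyond Gradient Diversity: the Optimal Batch-size for Distributed Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin et al. showed that mini-batch SGD uses as few gradients as serial SGD, up to a constant, while the batch-size stays below a bound $B_0$ given by gradient diversity. For convex losses, we show that much larger batches can be used, and we determine how large. Let $T$ be the number of gradients in the guarantee for serial SGD, and let $d$ be the dimension. Among methods that broadcast one model per round, the optimal number of rounds with batch-size $B$ is
$$\Theta\Big(\frac TB+d\log\Big(1+\frac{T}{dB_0}\Big)\Big),$$
with no hidden logarithmic factors. Gradient diversity therefore matters only logarithmically once $T>dB_0$. The upper bound follows from a dimension-free theorem in which a log-determinant of the gradients replaces gradient diversity. It is attained by a centroid method that evaluates a mini-batch at two models, and it requires neither smoothness nor light-tailed noise.

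## 1 Introduction

In distributed training, a master broadcasts a model and workers return gradients on $B$ data points. Each round costs communication, so one wants $B$ to be as large as possible without wasting gradients.

Yin et al. [1] tied the usable batch-size to gradient diversity. Suppose that the mean squared norm of the individual gradients is always at least $B_0$ times the squared norm of their average. If the standard guarantee for serial SGD calls for $T$ gradients, their main theorem shows that mini-batch SGD needs at most
$$T/B+T/B_0 \tag{1}$$
rounds. The speedup is linear up to $B\approx B_0$. They also gave an instance on which SGD slows down beyond this point.

That lower bound concerns one update rule, which leaves a question: *what is the largest batch-size at which any master can obtain a linear speedup?*

**Our Contributions:** We replace the term $T/B_0$ in (1) by a log-determinant $\Gamma$, which we call the gradient capacity. For convex losses, $O(T/B+\Gamma)$ rounds suffice, and
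$$\Gamma\le d\log\Big(1+\frac{T}{dB_0}\Big)\le \frac{T}{B_0}.$$
The resulting batch-size bound $T/\Gamma$ is never below $B_0$. For fixed $d$ it grows almost linearly in $T$, even if $B_0=1$. It can also be large regardless of the dimension. We prove a corresponding result for strongly convex objectives.

We then prove lower bounds for all methods that use one model per round, including randomized methods that select and reuse data adaptively. On the class defined by gradient diversity, the bounds match up to universal constants for every batch-size and dimension. For any prescribed symmetric convex set of gradients, they match up to a doubly logarithmic factor.

The improvement has three limitations. We assume that each loss is convex, whereas the convergence theorem of [1] needs only a convex average, and we do not treat its nonconvex cases. We change the master's update, and we count rounds and gradients but not the master's computation. Finally, our constants are large, so these are complexity results rather than a practical algorithm.

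## 2 Related work

**Mini-batch SGD.** Smoothness allows larger batches, both for gradient methods [2, 3, 4] and for model-based methods [5]. These guarantees deteriorate with the smoothness constant. Mini-batch proximal iterations [6] are sample-optimal without smoothness, but each requires solving an inner optimization problem.

**Cutting planes.** With exact gradients, the center-of-gravity method of Levin and Newman takes $O(d\log(1/\epsilon))$ steps [7]. A recent method [8], whose analysis also uses a regularized determinant, interpolates between this rate and the subgradient rate. We do not claim that noise-free interpolation as new.

Mini-batched cutting planes, such as [9], pay for a large batch at every cut. The closest result to ours is by Marsden, O'Carroll, Sidford and Zhang [10]. Under bounded variance, their bound gives $\tilde O(dT/B+d)$ rounds. They obtain $\tilde O(T/B+d)$ for isotropic noise, and ask whether a variance bound suffices for this additive rate. We show that it does when the samples are convex losses that can be queried at two points. Their question is posed for an oracle with fresh randomness at every call, and we make no claim about that oracle.

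**Other parallel algorithms.** Randomized smoothing [11] and ball acceleration [12, 13] evaluate gradients at many different models in one round. The latter takes $\tilde O((dT)^{1/3})$ rounds and $\tilde O(T+(dT)^{1/3})$ gradients. For $T\gg d^2$ our method takes fewer rounds, namely $O(d\log T)$, with $O(T)$ gradients. To our knowledge, earlier guarantees of $\tilde O(d)$ rounds in this regime used about $dT$ gradients. For smaller $T$ those algorithms can take fewer rounds than ours, and our lower bounds do not cover them.

**Origins of the technique.** Exponential weights with a Gaussian prior, projection of the mean, and Gaussian comparators are developed in [14]. The extragradient step is Korpelevich's [15], and sharing a sample between its two evaluations is studied in [16]. Convex minorants of sampled losses underlie [17]. The quantity $\Gamma$ is a form of the information gain of [18]. Extragradient steps from a geometric center, and counting accepted and rejected steps, appear in [19]. Our lower bound adapts the string-guessing argument of [20], and our restarts use the majority selection device of [7]. The main new ingredient is Lemma 1, which extracts cutting-plane progress from a noisy mini-batch without biasing the comparison with the optimum.

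## 3 Problem Setup

We minimize $F=\frac1n\sum_{i=1}^n f_i$ over a closed convex set $\mathcal W\subseteq\mathbb R^d$. Each $f_i:\mathbb R^d\to\mathbb R$ is convex, $\nabla f_i$ is a fixed measurable choice of subgradient, and $\nabla F=\frac1n\sum_i\nabla f_i$. Let $w^*$ be a minimizer and $F^*=F(w^*)$. We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and $z_+=\max\{z,0\}$.

As in [1], set
$$M^2(w)=\frac1n\sum_i\|\nabla f_i(w)\|^2,\qquad B_{\mathcal S}(w)=\frac{M^2(w)}{\|\nabla F(w)\|^2}.$$
We assume that $M^2(w)\le M^2$ and $B_{\mathcal S}(w)\ge B_0\ge1$ on $\mathcal W$. (In [1] these bounds are imposed on the models that SGD can reach.) The choice $B_0=1$ is always valid. Define
$$G=\sup_{w\in\mathcal W}\|\nabla F(w)\|,\qquad \sigma^2=\sup_{w\in\mathcal W}\frac1n\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2 .$$
Then $G^2\le M^2/B_0$ and $\sigma\le M$.

We are given an accuracy $\epsilon$, a point $w_0\in\mathcal W$, and a radius $D\ge\|w_0-w^*\|$. Put
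$$\tau=D^2/\epsilon^2,\qquad T=M^2\tau,\qquad \mathcal W_D=\{w\in\mathcal W:\|w-w_0\|\le D\}.$$
In asymptotic statements we assume $\epsilon\le GD$, since otherwise $w_0$ is already a solution.

**Definition 1 (mini-batch method).** In each round, a mini-batch method chooses one model $w$ and at most $B$ indices, and receives $\nabla f_i(w)$ for those indices. Its choices may be adaptive and randomized. After a fixed number of rounds it outputs a point of $\mathcal W$.

A *fresh batch* $S$ consists of $B$ independent uniform indices, and $f_S$ is the average of their losses.

## 4 Gradient Capacity and Convergence

### 4.1 Gradient Capacity

**Definition 2 (gradient capacity).** For a bounded set $\mathcal G\subset\mathbb R^d$, let
$$\Gamma_{\mathcal G}(\tau)=\sup_\pi\ \log\det\big(I+\tau\,\mathbb E_{g\sim\pi}[gg^\top]\big),$$
where $\pi$ ranges over finitely supported distributions on $\mathcal G$. We write $\Gamma(\tau)$ when $\mathcal G=\{\nabla F(w):w\in\mathcal W\}$.

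**Definition 3 (batch-size bound).** $B^\star=T/\Gamma(\tau)$.

Replacing $\log\det(I+\cdot)$ by the trace would give $B^\star=M^2/G^2$, the uniform form of the gradient diversity bound. The determinant charges only logarithmically for each direction in which gradients are large.

**Theorem 1.** *For every $\tau>0$ and $a\ge1$,*
$$\log(1+\tau G^2)\le\Gamma(\tau)\le d\log(1+\tau G^2/d)\le\tau G^2,\qquad \Gamma_{\mathcal G}(a\tau)\le a\,\Gamma_{\mathcal G}(\tau).$$
*In particular,*
$$B^\star\ge \frac{T}{d\log(1+T/(dB_0))}\ge B_0 .$$

**Examples of small capacity.** The next two bounds do not involve $d$.

*Example 1 (diversity outside a subspace).* Suppose that the component of $\nabla F(w)$ orthogonal to some fixed $k$-dimensional subspace always has squared norm at most $M^2/B_1$. One direction shared by all gradients can force $B_0\approx1$ while $B_1$ stays large.

*Example 2 (generalized linear losses).* Let $f_i(w)=\varphi_i(v_i^\top w)$ with $\varphi_i$ convex and $1$-Lipschitz, and take $M^2=\frac1n\sum_i\|v_i\|^2$. The features $v_i$ are arbitrary.

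**Theorem 2.** *In Example 1, $\Gamma(\tau)\le k\log(1+T/k)+T/B_1$. In Example 2, $\Gamma(\tau)\le\sqrt T$, and so $B^\star\ge\sqrt T$.*

Theorems 1 and 2 are proved in Appendix A.

### 4.2 The Mini-batch Centroid Method

Fix a number of iterations $K$, and set
$$c=2\cdot10^{-5},\qquad s^2=\frac{4D^2}{cK},\qquad \gamma=\frac{4c}{K\epsilon}.$$
The master keeps a density $p_t$ on $\mathbb R^d$, with mean $x_t\in\mathcal W_D$ and covariance $\Sigma_t$, and a counter $m_t$. Initially $p_0=\mathcal N(w_0,s^2I)$ and $m_0=0$. For $t=0,\dots,K-1$, it sets $\bar\eta_t=(m_t+1)\gamma$ and proceeds as follows.

1. **Trial point.** Compute the gradient $h_t$ of a fresh batch at $x_t$. Let
$$y(\rho)=\arg\min_{w\in\mathcal W_D}\Big\{\rho\langle h_t,w\rangle+\tfrac12\|w-x_t\|^2_{\Sigma_t^{-1}}\Big\}.$$
Let $\rho_t$ be the largest $\rho\in[0,36\bar\eta_t]$ with $\|y(\rho)-x_t\|_{\Sigma_t^{-1}}\le1/24$, and set $y_t=y(\rho_t)$.

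2. **Step-size.** Compute the gradient $h_t'$ of another fresh batch at $y_t$. With $1/0=\infty$, set
$$\eta_t=\tfrac1{36}\min\{\rho_t,\ 1/\|h'_t-h_t\|_{\Sigma_t}\}.$$
The iteration is *full* if $\eta_t=\bar\eta_t$, and *short* otherwise. Set $m_{t+1}=m_t+\mathbf 1\{\text{full}\}$.

3. **Minorant.** Draw a third fresh batch $S_t$. Compute $g_t=\nabla f_{S_t}(x_t)$ and $g'_t=\nabla f_{S_t}(y_t)$, and define
$$\ell_t(w)=\eta_t\big[\langle g'_t,w-y_t\rangle+\langle g_t-g_t',w-x_t\rangle_+\big].$$

4. **Update.** Set $p_{t+1}(w)\propto p_t(w)\exp(-\ell_t(w)+\langle\theta_t,w\rangle)$. The vector $\theta_t$ acts as a projection and is chosen so that
$$x_{t+1}\in\mathcal W_D,\qquad\langle\theta_t,w-x_{t+1}\rangle\ge0\quad\text{for all }w\in\mathcal W_D. \tag{2}$$

The output is $\hat w=\sum_t\eta_ty_t/\sum_t\eta_t$. The method uses $4K$ rounds, and Appendix B.1 shows that it is well defined.

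### 4.3 Convergence Rates

The analysis rests on a deterministic bound for one iteration. Define
$$V_t=\mathbb E_{p_{t+1}}[\ell_t]+\mathrm{KL}(p_{t+1}\|p_t),\qquad E_t=s\big(\|g_t-h_t\|+\|g'_t-h'_t\|\big).$$

**Lemma 1.** *For every realization of the batches and every $w$,*
$$\ell_t(w)\le\eta_t\big(f_{S_t}(w)-f_{S_t}(y_t)\big), \tag{3}$$
*and*
$$V_t\ge c\,\mathbf 1\{t\text{ is short}\}-\frac c8-\frac3c\,\eta_t^2E_t^2 . \tag{4}$$

**Remark.** Inequality (4) says that every short iteration makes constant progress, as a central cut would. Noise enters it at the scale $s=O(D/\sqrt K)$ of the density. At the larger scale $D$, noise enters (3) only through a mean-zero term, because $\eta_t$ and $y_t$ are fixed before $S_t$ is drawn. This is why the statistical and geometric costs add.

**Theorem 3 (informal convergence result).** *If $B\le\delta B^\star$, the centroid method reaches accuracy $\epsilon$ with $O((1+\delta)T)$ gradients.*

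The precise statements follow.

**Theorem 4 (convex functions).** *For every $B\ge1$ and $K\ge10^8\,\Gamma(\tau)$,*
$$\mathbb E\Big[\Big(F(\hat w)-F^*-\frac\epsilon2\Big)_+\Big]\le\frac\epsilon2\cdot\frac{10^8\sigma^2\tau}{BK}.$$
*In particular, $\mathbb E[F(\hat w)]-F^*\le\epsilon$ whenever*
$$K\ge10^8\max\Big\{\frac{\sigma^2D^2}{B\epsilon^2},\ \Gamma\Big(\frac{D^2}{\epsilon^2}\Big)\Big\}.$$

The proof uses only that the batches are independent samples. It therefore also applies to a population risk, with each data point used in at most two rounds.

**Theorem 5 (strongly convex functions).** *Suppose that $F$ is $\lambda$-strongly convex on $\mathcal W$. Set $\tau=1/(\lambda^2\epsilon)$ here, and assume $\tau G^2\ge1$. A restarted centroid method achieves $\mathbb E\|\hat w-w^*\|^2\le\epsilon$ in*
$$O\Big(\frac{\sigma^2\tau}{B}+\min\big\{\tau G^2,\ \Gamma(\tau)\log\log(16+\tau G^2)\big\}\Big)$$
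*rounds.*

For fixed $d$, the second term is polylogarithmic in $1/\epsilon$. The corresponding term in [1] is of order $M^2\tau/B_0$ times a logarithm. Lemma 1 and Theorems 4 and 5 are proved in Appendix B. Table 1 summarizes the convex case.

| Method | Rounds with batch-size $B$ |
|---|---|
| Mini-batch SGD [1] | $T/B+T/B_0$ |
| Stochastic cutting planes [10] | $\tilde O(dT/B+d)$ |
| Centroid method (Theorem 4) | $O(T/B+\Gamma(\tau))$ |
| Optimum given $M,B_0,d$ (Theorem 6) | $\Theta\big(T/B+d\log(1+T/(dB_0))\big)$ |

*Table 1: Rounds needed to reach accuracy $\epsilon$ on convex losses, with one model per round.*

### 4.4 Worst-case Optimality of the Batch-size Bound

In this section $\mathcal W$ is the ball of radius $D$ around $w_0=0$, and $n$ may vary within a class. A method *solves* a class if its expected suboptimality is at most $\epsilon$ on every member. The lower bounds hold even if loss values are returned along with gradients.

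**Theorem 6.** *Let $T\ge2\cdot10^4B_0$. Consider all averages of convex losses with $M^2(w)\le M^2$ and $B_{\mathcal S}(w)\ge B_0$ on $\mathcal W$. For every $B$ and $d$, the least number of rounds in which a mini-batch method solves this class is*
$$\Theta\Big(\frac TB+d\log\Big(1+\frac T{dB_0}\Big)\Big).$$

The speedup is therefore linear up to a batch-size of order $T/\big(d\log(1+T/(dB_0))\big)$, and no further. This threshold has order $B_0$ exactly when $T=O(dB_0)$.

The capacity is also nearly the right measure for every symmetric convex set of gradients.

**Theorem 7.** *Let $\mathcal G$ be compact, convex and symmetric about the origin. Let $G=\max_{g\in\mathcal G}\|g\|$ and $\epsilon\le GD/96$. Consider all averages of convex losses with $\nabla F(w)\in\mathcal G$ and gradient variance at most $\sigma^2$. Every mini-batch method that solves this class uses*
$$\Omega\Big(\frac{\sigma^2\tau}{B}+\frac{\Gamma_{\mathcal G}(\tau)}{\log\log(GD/\epsilon)}\Big)$$
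*rounds.*

Both theorems are proved in Appendix C.

## 5 Conclusion and Open Problems

For convex losses and one model per round, gradient diversity gives the right worst-case batch-size when $T=O(dB_0)$. At higher accuracy, larger batches retain a linear speedup, up to a limit that we determined within constant factors. It would be useful to have an inexpensive implementation with moderate constants, to remove the doubly logarithmic factors in Theorems 5 and 7, and to find an analogue of gradient capacity for nonconvex losses.

# Appendix

## A Examples of Gradient Capacity

### A.1 Proof of Theorem 1

Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $\tau\mathbb E_\pi gg^\top$. Their sum is at most $\tau G^2$, so concavity gives
$$\sum_i\log(1+\mu_i)\le d\log(1+\tau G^2/d)\le\tau G^2.$$
Point masses give the lower bound. The scaling inequality follows from $\log(1+a\mu)\le a\log(1+\mu)$. The bound on $B^\star$ follows from $\tau G^2\le T/B_0$. ∎

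### A.2 Proof of Theorem 2

For Example 1, split $I+\tau\mathbb E_\pi gg^\top$ into blocks along the subspace and its complement. By Fischer's inequality, its determinant is at most the product of the determinants of the two diagonal blocks. As in A.1, their logarithms are at most $k\log(1+T/k)$ and $T/B_1$.

For Example 2, let $X$ have rows $v_i^\top/\sqrt n$, so that $\|X\|_F=M$. Each $\nabla F(w)$ equals $X^\top a$ for some $\|a\|\le1$. Hence $\mathbb E_\pi gg^\top=X^\top PX$ with $P\succeq0$ and $\operatorname{tr}P\le1$. Using $\log(1+\mu)\le\sqrt\mu$ and Cauchy–Schwarz for the nuclear norm,
$$\log\det(I+\tau X^\top PX)\le\sqrt\tau\,\|P^{1/2}X\|_{\rm nuc}\le\sqrt\tau\,\|P^{1/2}\|_F\|X\|_F\le\sqrt T.\qquad∎$$

## B Convergence Rates

### B.1 Preliminaries

Each $p_t$ is proportional to $\exp(-\|w-w_0\|^2/(2s^2)-U(w))$ for a finite convex function $U$. We use three standard facts.

**(F1)** For such a density $p$ and every $L$-Lipschitz function $\phi$,
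$$\log\mathbb E_pe^{\phi}\le\mathbb E_p\phi+s^2L^2/2.$$
This is the logarithmic Sobolev inequality for strongly log-concave measures combined with Herbst's argument [21]. Applying it to linear functions gives $\Sigma_t\preceq s^2I$.

**(F2)** One-dimensional marginals of a log-concave density are log-concave. A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P(|X|>r)\le e^{1-r}$ [22, Lemmas 5.5 and 5.17].

The density bound gives $\mathbb E|X|\ge\int_0^{1/2}(1-2r)\,dr=1/4$. The tail bound gives $\mathbb E|X|^k\le e\,k!$, so $\mathbb Ee^{aX}\le1+2ea^2$ for $|a|\le1/2$. Consequently,
$$\mathbb EX_+\ge\tfrac18,\qquad \log\mathbb Ee^{aX}\le6a^2\quad\text{for }|a|\le\tfrac12. \tag{5}$$

**(F3)** By the Gibbs variational inequality,
$$\mathbb E_q\phi+\tfrac13\mathrm{KL}(q\|p)\ge-\tfrac13\log\mathbb E_pe^{-3\phi}.$$

We next check that the method is well defined. The point $y(\rho)$ is the projection of $x_t-\rho\Sigma_th_t$ onto $\mathcal W_D$ in the $\Sigma_t^{-1}$ norm. It is continuous in $\rho$, with $y(0)=x_t$. Thus $\rho_t>0$, and
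$$\rho_t<36\bar\eta_t\quad\Longrightarrow\quad\|y_t-x_t\|_{\Sigma_t^{-1}}=1/24. \tag{6}$$

The function $\Psi(\theta)=\log\int p_t(w)e^{-\ell_t(w)+\langle\theta,w\rangle}dw$ is finite, smooth and strictly convex. It grows superlinearly because the integrand is positive everywhere. Its convex conjugate $\Psi^*$ is therefore finite and differentiable, with $\nabla\Psi^*=(\nabla\Psi)^{-1}$.

Let $x_{t+1}$ minimize $\Psi^*$ over $\mathcal W_D$, and set $\theta_t=\nabla\Psi^*(x_{t+1})$. Then $p_{t+1}$ has mean $\nabla\Psi(\theta_t)=x_{t+1}$, and (2) is the first-order optimality condition.

### B.2 Proof of Lemma 1

We drop the index $t$ and write $p^+$ for $p_{t+1}$. By definition,
$$\ell(w)/\eta=\max\{\langle g',w-y\rangle,\ \langle g',x-y\rangle+\langle g,w-x\rangle\}.$$
By convexity of $f_S$, the first entry is at most $f_S(w)-f_S(y)$. The second is at most $[f_S(x)-f_S(y)]+[f_S(w)-f_S(x)]$. This proves (3).

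For (4), put
$$z=w-x,\qquad \Delta=y-x,\qquad r=\|\Delta\|_{\Sigma^{-1}}\le\tfrac1{24},\qquad Y=\|h'-h\|_\Sigma .$$
The step-size satisfies $\eta/\rho\le1/36$ and $\eta Y\le1/36$.

By optimality of $y$, the affine function $\alpha(w)=\langle h+\Sigma^{-1}\Delta/\rho,\,w-y\rangle$ is nonnegative on $\mathcal W_D$. The mean of $p^+$ lies in $\mathcal W_D$, so $\mathbb E_{p^+}\alpha\ge0$. Expanding,
$$\frac{\ell(w)}\eta-\alpha(w)=\max\{\langle g'-h,z\rangle,\langle g-h,z\rangle\}-\frac{\langle\Sigma^{-1}\Delta,z\rangle}\rho-\langle g'-h,\Delta\rangle+\frac{r^2}\rho .$$
The maximum is at least $\langle h'-h,z\rangle_+-|\langle g-h,z\rangle|-|\langle g'-h',z\rangle|$. Since $\Sigma\preceq s^2I$, we also have $\langle g'-h,\Delta\rangle\le(Y+E)/24$. Therefore
$$V\ge\frac{\eta r^2}\rho-\frac{\eta(Y+E)}{24}+\sum_{j=1}^3\Big(\mathbb E_{p^+}\phi_j+\tfrac13\mathrm{KL}(p^+\|p)\Big), \tag{7}$$
where
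$$\phi_1=-\frac\eta\rho\langle\Sigma^{-1}\Delta,z\rangle,\qquad\phi_2=\eta\langle h'-h,z\rangle_+,\qquad\phi_3=-\eta\big(|\langle g-h,z\rangle|+|\langle g'-h',z\rangle|\big).$$

We bound each summand in (7) using (F3).

- Under $p$, the linear function $\phi_1$ has mean zero and standard deviation $\eta r/\rho\le1/6$. By (5), the first summand is at least $-18(\eta r/\rho)^2\ge-\eta r^2/(2\rho)$.

- For a variable $X\ge0$ we have $-\log\mathbb Ee^{-X}\ge1-\mathbb Ee^{-X}\ge\mathbb EX-\frac12\mathbb EX^2$. By (5), $\mathbb E_p\phi_2\ge\eta Y/8$, and clearly $\mathbb E_p\phi_2^2\le\eta^2Y^2$. The second summand is thus at least $\eta Y/8-\frac32\eta^2Y^2\ge\eta Y/12$.

- The function $-\phi_3$ has mean at most $\eta E$ under $p$, and Lipschitz constant at most $\eta E/s$. By (F1), the third summand is at least $-\eta E-\frac32\eta^2E^2$.

Substituting into (7),
$$V\ge\frac{\eta r^2}{2\rho}+\frac{\eta Y}{24}-\frac{25}{24}\eta E-\frac32\eta^2E^2 .$$

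In a short iteration, either $\eta Y=1/36$, or $\eta=\rho/36$ with $\rho<36\bar\eta$. In the first case $\eta Y/24=1/864\ge c$. In the second, (6) gives $\eta r^2/(2\rho)=1/41472\ge c$. Finally, the arithmetic–geometric mean inequality gives
$$\frac{25}{24}\eta E+\frac32\eta^2E^2\le\frac c8+\Big(\frac2c\Big(\frac{25}{24}\Big)^2+\frac32\Big)\eta^2E^2\le\frac c8+\frac3c\eta^2E^2.\qquad∎$$

### B.3 Proof of Theorem 4

Steps 1–4 hold for every realization of the batches.

**Step 1: telescoping.** Let $q=\mathcal N(w^*,Q)$ with $Q\succ0$. Integrating $\log(p_{t+1}/p_t)$ against $q$ and against $p_{t+1}$, and subtracting, gives
$$\mathbb E_q\log\frac{p_{t+1}}{p_t}=V_t-\mathbb E_q\ell_t+\langle\theta_t,w^*-x_{t+1}\rangle .$$
The last term is nonnegative by (2). Summing over $t$ and using $\mathrm{KL}(q\|p_K)\ge0$,
$$\sum_t(V_t-\mathbb E_q\ell_t)\le\mathrm{KL}(q\|p_0). \tag{8}$$

**Step 2: choice of $Q$.** Let $a_t=\eta_t(g_t-g_t')$. Since $(\cdot)_+$ is subadditive,
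$$\mathbb E_q\ell_t\le\ell_t(w^*)+\tfrac12\|a_t\|_Q\le\ell_t(w^*)+\frac c8+\frac{\|a_t\|_Q^2}{2c}.$$
Also,
$$\mathrm{KL}(q\|p_0)=\frac12\Big(\frac{\operatorname{tr}Q}{s^2}-d+\frac{\|w^*-w_0\|^2}{s^2}+\log\det(s^2Q^{-1})\Big).$$
Because (8) holds for all $Q$ at once, we may take $Q^{-1}=s^{-2}I+c^{-1}\sum_ta_ta_t^\top$. Then $s^{-2}\operatorname{tr}Q+c^{-1}\sum_t\|a_t\|_Q^2=d$. Using $D^2/(2s^2)=cK/8$, we get
$$\sum_t\big(V_t-\ell_t(w^*)\big)\le\frac{cK}4+\frac12\log\det\Big(I+\frac{s^2}c\sum_ta_ta_t^\top\Big). \tag{9}$$

**Step 3: the determinant.** Write $g_t-g_t'=\nabla F(x_t)-\nabla F(y_t)+\zeta_t$. Then
$$a_ta_t^\top\preceq3\eta_t^2\big(\nabla F(x_t)\nabla F(x_t)^\top+\nabla F(y_t)\nabla F(y_t)^\top+\zeta_t\zeta_t^\top\big).$$
Let $\pi$ be uniform on these $2K$ gradients of $F$. Since $\eta_t\le K\gamma=4c/\epsilon$,
$$\frac{s^2}c\sum_ta_ta_t^\top\preceq384\,\tau\,\mathbb E_\pi gg^\top+\frac{3s^2}c\sum_t\eta_t^2\zeta_t\zeta_t^\top .$$
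For $P,P'\succeq0$ we have $\log\det(I+P+P')\le\log\det(I+P)+\operatorname{tr}P'$. By Theorem 1 and the hypothesis $cK\ge2000\,\Gamma(\tau)$, we have $\Gamma(384\tau)\le cK/4$. The last term of (9) is therefore at most
$$\frac{cK}8+\frac{3s^2}{2c}\sum_t\eta_t^2\|\zeta_t\|^2. \tag{10}$$

**Step 4: the error.** Define
$$\xi_t=(F-f_{S_t})(y_t)-(F-f_{S_t})(w^*),\qquad \chi_t=\frac3cE_t^2+\frac{3s^2}{2c}\|\zeta_t\|^2,$$
and let $A_t=\sum_{i<t}\eta_i$ and $Z_t=\sum_{i<t}\eta_i\xi_i$. There are $K-m_K$ short iterations. Combining (3), (4), (9) and (10),
$$\sum_t\eta_t\big(F(y_t)-F^*\big)\le c\,m_K-\frac{cK}2+Z_K+\sum_t\eta_t^2\chi_t. \tag{11}$$

The $j$-th full iteration has step-size $j\gamma$, so $A_t\ge\gamma m_t(m_t+1)/2$. Since $\eta\mapsto\eta^2/(A_t+\eta)$ is increasing and $\eta_t\le(m_t+1)\gamma$,
$$\eta_t^2/A_{t+1}\le2\gamma. \tag{12}$$
Moreover,
$$Z_K\le\frac{cK}4+\frac{Z_K^2}{cK},\qquad c\Big(m_K-\frac K4\Big)\le\frac{c\,m_K^2}K\le\frac{2cA_K}{\gamma K}=\frac\epsilon2A_K .$$
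Divide (11) by $A_K$, and use these bounds and the convexity of $F$:
$$F(\hat w)-F^*-\frac\epsilon2\le\frac{Z_K^2}{cKA_K}+2\gamma\sum_t\chi_t. \tag{13}$$
The right side is nonnegative, so it also bounds the positive part of the left side.

**Step 5: expectations.** Given the past, $g_t$ and $h_t$ are independent unbiased estimates of $\nabla F(x_t)$, each with variance at most $\sigma^2/B$. Given also $y_t$, the same holds for $g'_t$ and $h_t'$ at $y_t$. Hence
$$\mathbb EE_t^2\le\frac{8s^2\sigma^2}B,\qquad\mathbb E\|\zeta_t\|^2\le\frac{4\sigma^2}B,\qquad\mathbb E\chi_t\le\frac{30s^2\sigma^2}{cB}.$$

Let $\mathbb E_t$ denote expectation conditional on everything before $S_t$ is drawn. This fixes $y_t$, $\eta_t$, $A_{t+1}$ and $Z_t$, and $\mathbb E_t\xi_t=0$. For any choice of subgradients,
$$(f_i-F)(y_t)-(f_i-F)(w^*)=\int_0^1\big\langle(\nabla f_i-\nabla F)(w^*+r(y_t-w^*)),\,y_t-w^*\big\rangle\,dr .$$
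Jensen's inequality and $\|y_t-w^*\|\le2D$ give $\mathbb E_t\xi_t^2\le4D^2\sigma^2/B$. With the convention $Z_0^2/A_0=0$, inequality (12) yields
$$\mathbb E_t\frac{Z_{t+1}^2}{A_{t+1}}=\frac{Z_t^2+\eta_t^2\,\mathbb E_t\xi_t^2}{A_{t+1}}\le\frac{Z_t^2}{A_t}+\frac{8\gamma D^2\sigma^2}B .$$
The expectation of the right side of (13) is therefore at most
$$\frac{8\gamma D^2\sigma^2}{cB}+\frac{240\gamma D^2\sigma^2}{c^2B}\le\frac{250\gamma D^2\sigma^2}{c^2B}=\frac\epsilon2\cdot\frac{10^8\sigma^2\tau}{BK}.\qquad∎$$

### B.4 Proof of Theorem 5

Strong convexity gives $\|w_0-w^*\|\le G/\lambda$. Define
$$R_0=1,\qquad R_j=2R_{j-1}^{9/8},\qquad D_j=R_j\sqrt\epsilon/17,$$
and let $J$ be the least index with $D_J\ge G/\lambda$. For $j\ge1$ we have $R_j\ge2^j$ and $\log_2R_j\ge(9/8)^{j-1}$. Thus $J=O(\log\log(16+\tau G^2))$.

Start from $u_J=w_0$. In phase $j=J,\dots,1$, run three independent copies of the centroid method from $u_j$, with radius $D_j$ and accuracy $\epsilon_j=\lambda D_{j-1}^2/18$. Each copy makes $K_j$ iterations, where
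$$\tau_j=\frac{D_j^2}{\epsilon_j^2}=1296\cdot289\,\tau R_{j-1}^{-7/4},\qquad K_j=\Big\lceil10^8\Big(\Gamma(\tau_j)+R_{j-1}^{3/2}\frac{\sigma^2\tau_j}B\Big)\Big\rceil .$$
Let $u_{j-1}$ be a member of the closest pair among the three outputs. The final output is $\hat w=u_0$.

Suppose that $\|u_j-w^*\|\le D_j$. By Theorem 4 and Markov's inequality, each copy is $\epsilon_j$-suboptimal except with probability at most $R_{j-1}^{-3/2}$. Such a good copy lies within $\sqrt{2\epsilon_j/\lambda}=D_{j-1}/3$ of $w^*$. If two copies are good, the closest pair is at distance at most $2D_{j-1}/3$ and contains a good copy. Hence $\|u_{j-1}-w^*\|\le D_{j-1}$, except with probability at most $3R_{j-1}^{-3}$.

Phase $i$ always moves the iterate by at most $D_i$. If phase $j$ is the first to fail, then $\|u_0-w^*\|\le D_j+\sum_{i\le j}D_i\le3D_j$. It follows that
$$\mathbb E\|u_0-w^*\|^2\le\frac\epsilon{289}\Big(1+108\sum_{j\ge1}R_{j-1}^{-3/4}\Big)\le\frac\epsilon{289}\Big(1+\frac{108}{1-2^{-3/4}}\Big)\le\epsilon .$$

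The number of rounds is $12\sum_jK_j=O\big(J+\sum_j\Gamma(\tau_j)+\sigma^2\tau/B\big)$. By Theorem 1, $\sum_j\Gamma(\tau_j)$ is both $O(\tau G^2)$ and $O(J\,\Gamma(\tau))$. Both bounds absorb $J$, because $\tau G^2\ge1$ and $\Gamma(\tau)\ge\log2$. ∎

## C Lower Bound

Throughout, $N$ is the number of rounds of a method that solves the instances under discussion, and $\tau'=\tau/96^2$.

### C.1 Two Hard Families

**Lemma 2.** *Fix $n$ and a unit vector $v$, and let $a=2\epsilon/D$. Consider the instances in which one of the $n$ losses equals $\pm na\langle v,w\rangle$ and the others vanish. Solving them requires $NB\ge n/2$.*

*Proof.* Choose the special index and the sign uniformly. When all answers are zero, the method inspects at most $NB$ indices. With probability at least $1-NB/n$, these exclude the special index. On that event the output is independent of the sign, and its expected suboptimality is $aD=2\epsilon$. Hence $2\epsilon(1-NB/n)\le\epsilon$. ∎

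These instances have $\nabla F=\pm av$, $M^2(w)=na^2$, $B_{\mathcal S}(w)=n$, and gradient variance $(n-1)a^2$.

**Lemma 3.** *Let $g_1,\dots,g_k$ each be at distance at least $\delta$ from the span of the others, and suppose that $r:=\tau'\delta^2/k\ge1$. There is a family of convex functions, with chosen subgradients in $\operatorname{conv}\{\pm g_j\}$, that cannot be solved with fewer than $k\log(1+r)/112$ value and subgradient queries.*

*Proof.* Let $R=D\delta/\sqrt k=96\epsilon\sqrt r$ and $L=1+\lfloor\log_{256}r\rfloor$. Then $R\,16^{-L}\ge6\epsilon$ and $\log(1+r)\le7L$. It suffices to show that $N>kL/16$.

*Construction.* Draw independent uniform signs $b_{j,l}$ for $j\le k$ and $l\le L$. Put $t_j(w)=\langle g_j,w\rangle/R$ and $z_{j,l}=\sum_{i\le l}4^{-i}b_{j,i}$, with $z_{j,0}=0$. Define
$$\psi_{j,l}(w)=-4^{-l}b_{j,l}\big(t_j(w)-z_{j,l-1}\big)+\tfrac12 16^{-l},\qquad F=R\max_{j,l}\psi_{j,l}.$$
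The chosen subgradient is $-4^{-l}b_{j,l}g_j$, where $(j,l)$ is the lexicographically first maximizer.

*A good point.* Let $g_j^*$ be the dual basis in the span of the $g_j$, so that $\|g_j^*\|\le1/\delta$. Set $u=R\sum_jz_{j,L}g_j^*$. Then $t_j(u)=z_{j,L}$ and $b_{j,l}(z_{j,L}-z_{j,l-1})\ge\frac23 4^{-l}$, so $F(u)<0$.

The $z_{j,L}$ are independent and centered, with variance at most $1/15$. Thus $\mathbb E\|u\|^2\le D^2/15$, and $F^*<0$ with probability at least $14/15$.

*Revealing signs.* We reveal the signs of each row $j$ in order. Let $l_j$ be the first unrevealed position in row $j$, if there is one. At a query $w$, the number
$$U_j=4^{-l_j}|t_j(w)-z_{j,l_j-1}|+\tfrac12 16^{-l_j}$$
is determined by the revealed signs. We have $\psi_{j,l_j}(w)\le U_j$, with equality for at least one value of $b_{j,l_j}$. For $l>l_j$,
$$\psi_{j,l}(w)\le4^{-l_j-1}\Big(|t_j(w)-z_{j,l_j-1}|+\tfrac43 4^{-l_j}\Big)+\tfrac1{32}16^{-l_j}<U_j .$$

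To answer the query, take the smallest $j$ that maximizes $U_j$ among unfinished rows, and reveal $b_{j,l_j}$. Stop if $\psi_{j,l_j}(w)=U_j$ or if no signs remain. Otherwise update $l_j$ and repeat.

When we stop at an equality, every unrevealed piece is either smaller than the piece just revealed, or equal to it and lexicographically later. The revealed signs therefore determine the answer. Consequently, the unrevealed signs remain independent and uniform given the revealed signs and the method's randomness. Each revelation stops the procedure with conditional probability at least $1/2$, so at most $2N$ signs are revealed in expectation.

*Conclusion.* Suppose that $N\le kL/16$. With probability at least $7/8$, some row $j$ is unfinished at the end. Conditionally, with probability at least $1/2$,
$$F(\hat w)\ge R\,\psi_{j,l_j}(\hat w)\ge\tfrac12R\,16^{-L}\ge3\epsilon.$$
The suboptimality is thus at least $3\epsilon$ with probability at least $7/16-1/15>1/3$. Its expectation exceeds $\epsilon$, a contradiction. ∎

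### C.2 Proof of Theorem 6

The upper bound follows from Theorems 1 and 4.

For the lower bound, first apply Lemma 2 with $n=\lfloor T/4\rfloor$. Then $na^2\le M^2$ and $n\ge T/8\ge B_0$, so the instances belong to the class. This gives $N\ge T/(16B)$.

Next, let $\bar G^2=M^2/(2B_0)$ and $X=\tau'\bar G^2=T/(18432B_0)\ge1$. Apply Lemma 3 to $k=\min\{d,\lfloor X\rfloor\}$ orthogonal vectors of length $\bar G$, so that $r=X/k$. Represent each resulting $F$ as the average of the two losses $F\pm\frac M{\sqrt2}\langle v,\cdot\rangle$, for a fixed unit vector $v$. Then
$$M^2(w)=\|\nabla F(w)\|^2+M^2/2\le M^2,\qquad B_{\mathcal S}(w)\ge B_0 .$$
One query to $F$ simulates a round, so $112N\ge k\log(1+X/k)$.

If $k=d$, the right side equals $d\log(1+X/d)$. Otherwise $k\ge X/2$, and it is at least $X/3\ge\frac13d\log(1+X/d)$. Finally,
$$18432\log(1+X/d)\ge\log\big(1+T/(dB_0)\big).$$
The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎

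### C.3 Proof of Theorem 7

Choose a unit vector $v$ with $Gv\in\mathcal G$. Since $a\le G$, Lemma 2 applies with $n=1+\lfloor\sigma^2/a^2\rfloor$. It gives $N\ge\sigma^2\tau/(8B)$, and also $N\ge1$.

For the second term, put $\Lambda=112N$ and fix a finitely supported $\pi$ on $\mathcal G$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\tau'\mathbb E_\pi gg^\top$, padded with zeros, and let $r_k=\frac1k\sum_{i\ge k}\mu_i$. We claim that
$$r_k\ge1\quad\Longrightarrow\quad k\log(1+r_k)\le\Lambda. \tag{14}$$

Choose $g_1,\dots,g_k\in\mathcal G$ spanning a parallelepiped of maximal volume. This volume is positive because $r_k>0$. Let $\mathcal L_j$ be the span of all of them except $g_j$. By maximality and Ky Fan's eigenvalue inequality,
$$\operatorname{dist}(g_j,\mathcal L_j)^2\ge\mathbb E_\pi\operatorname{dist}(g,\mathcal L_j)^2\ge\frac1{\tau'}\sum_{i\ge k}\mu_i=\frac{kr_k}{\tau'} .$$
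Lemma 3, with a single loss $f_1=F$, now gives (14).

Since $2\log2>1$, (14) forces $r_{2\Lambda}<1$. Hence $\sum_{i\ge2\Lambda}\log(1+\mu_i)\le2\Lambda$.

For $i\le2\Lambda$, take $k=\lceil i/2\rceil\le\Lambda$. The indices $k,\dots,i$ number at least $k$, so $\mu_i\le r_k$. By (14),
$$\log(1+\mu_i)\le\max\{\log2,\Lambda/k\}\le2\Lambda/i .$$
Also $\log(1+\mu_i)\le H:=\log(1+\tau G^2)$, and $H\ge1$. Therefore
$$\sum_i\log(1+\mu_i)\le2\Lambda+\int_0^{2\Lambda}\min\{H,2\Lambda/x\}\,dx=2\Lambda(2+\log H).$$
Taking the supremum over $\pi$ and using Theorem 1,
$$\Gamma_{\mathcal G}(\tau)\le96^2\,\Gamma_{\mathcal G}(\tau')\le96^2\cdot224\,N\,(2+\log H).$$
Since $2+\log H=O(\log\log(GD/\epsilon))$, the two lower bounds together prove the theorem. ∎
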